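# A Trade-Off Between Dimension and Ambiguity in Learning From Multi-Dimensional Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-dimensional partial label learning (MDPL), each of $d$ class variables is observed only through a set of candidate values. Wang *et al.* [2020a] proved realizable learnability when the partial hamming loss is at least $\gamma$ times the hamming loss. We ask how far their sample bound can be improved when this condition holds for every input distribution. Suppose that each variable has $k$ values and the class powerset hypotheses have Natarajan dimension at most $\mu$. We show that the worst-case sample complexity for expected loss $\epsilon$ is

$$\Theta\!\left(\frac{\mu}{\gamma^2\epsilon}\,\log\Big(1+\frac{\gamma d}{\log d}\Big)\,\log\Big(k+\frac{\gamma d}{\log d}\Big)\right),$$

provided that $\gamma$ and $\epsilon$ are below an absolute constant and $d\ge\max\{1/\epsilon,\log^2(1/\gamma)\}$. In this range, the dependence on $d$ can be made polylogarithmic, but only at a cost quadratic in $1/\gamma$. The lower bound holds for all learners, on classes that need only $O(\mu/\epsilon)$ fully labeled examples.

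## 1 Introduction

Multi-dimensional classification assigns several class variables to one instance. Since exact annotation is expensive, Wang *et al.* [2020a] introduced MDPL, in which the annotator gives a candidate set for each variable. To handle dependent variables, they treat the $K=k^d$ label combinations as the classes of one multi-class problem, the *class powerset*. They then analyze empirical risk minimization (ERM) under a condition with parameter $\gamma$.

Their analysis gives $\tilde O(\mu\log K/(\gamma\epsilon)^2)$ examples, where $\mu$ is the Natarajan dimension. (We use their Eqs. (13) and (14), with $1/\gamma$ in place of $\gamma$ in their Eq. (15), as the condition requires.) Under ambiguity degree $1-\gamma$, the bound of Liu and Dietterich [2014] is $\tilde O(\mu\log K/(\gamma\epsilon))$. Both grow linearly with $d$.

With full labels, the optimal sample complexity is governed by the DS dimension and has no factor $\log K$ [Pabbaraju, 2026]. One might therefore hope that partial labels cost only a factor $1/\gamma$, up to logarithms in $d$ and $k$.

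Our main contribution is an example that refutes this hope. Take about $\gamma^{-1}\log(1/\gamma)$ binary labels, and reveal each with probability at least $\gamma$ at every input. For small $\gamma$, learning can then require $\Omega(\gamma^{-2})$ times as many examples as full supervision.

We extend the example to general $d$ and $k$ and prove a matching upper bound. Table 1 shows the two ends of the resulting formula. A bound linear in $1/\gamma$ can save at most a factor $\log d$ on $\log K$, while a bound quadratic in $1/\gamma$ can save exponentially more.

| Regime | Worst-case sample complexity |
|---|---|
| $d/\log d\le 1/\gamma$ | $\Theta\big(\mu\log K/(\gamma\epsilon\log d)\big)$ |
| $d\ge 1/\gamma^2$ | $\Theta\big(\mu\log d\,\log(dk)/(\gamma^2\epsilon)\big)$ |

Table 1: Realizable MDPL when the condition holds for every input distribution, for small $\gamma,\epsilon$ and $d\ge\max\{1/\epsilon,\log^2(1/\gamma)\}$.

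## 2 Related Work

### 2.1 Multi-Dimensional and Multi-Class Classification

The class powerset has very many classes, and in that situation ERM can be far from optimal [Daniely *et al.*, 2015; Daniely and Shalev-Shwartz, 2014]. The examples in those papers use labels that spell out the target hypothesis, and we borrow this device.

Brukhim *et al.* [2022] proved that the DS dimension characterizes multi-class learnability. They first reduce the labels to short lists, an idea that we also use. Building on Hanneke *et al.* [2026], Pabbaraju [2026] showed that $O(\mu/\epsilon)$ full labels suffice at DS dimension $\mu$.

### 2.2 Partial Label Learning

Cour *et al.* [2011] introduced the ambiguity degree, and Liu and Dietterich [2014] derived ERM bounds from it. Later work covers structured outputs [Cabannes *et al.*, 2020], general indirect supervision [Wang *et al.*, 2020b] and multi-instance supervision [Wang *et al.*, 2023]. The results closest to ours are the two upper bounds quoted in Section 1. We know of no earlier lower bound in this model that is quadratic in $1/\gamma$.

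Our proofs adapt several classical ideas.

- **Lower bound.** Rare examples imitate a competing target, as in the malicious noise bound of Kearns and Li [1993]. Lemma 2 is a leftover hash computation [Impagliazzo *et al.*, 1989]. Lemma 3 iterates linear privacy amplification [Bennett *et al.*, 1988].
- **Upper bound.** We charge mistakes to information gain [Haussler *et al.*, 1994]. Lemma 4 is in the spirit of Shearer's inequality [Chung *et al.*, 1986]. Lemma 7 bounds a packing by subsampling [Dudley, 1978].

## 3 Learning Framework

Let $\mathcal X$ be countable, let $\mathcal Y=\{0,\dots,k-1\}^d$ with $k\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. Superscripts index class variables, and $\rho(y,y')$ counts the variables in which $y$ and $y'$ differ. Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

A *task* consists of a target $h^*\in\mathcal H$, an input distribution and an annotator. At input $x$, the annotator draws a box $S=s^1\times\dots\times s^d$ containing $h^*(x)$ from a law $Q_x$. The learner knows $\mathcal H$ and $\gamma$, and sees independent copies of $(x,S)$. The hamming loss and the partial hamming loss are

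$$\mathcal L^H(h)=\frac1d\,E\,\rho(h(x),h^*(x)),\qquad \mathcal L^P(h)=\frac1d\sum_i\Pr(h^i(x)\notin s^i).$$

The global loss $\Pr(h(x)\ne h^*(x))$ is at least $\mathcal L^H(h)$.

The condition of Wang *et al.* [2020a] is that $\mathcal L^P(h)\ge\gamma\mathcal L^H(h)$ for all $h\in\mathcal H$. We call a task *$\gamma$-admissible* if its target and annotator satisfy this condition under every input distribution. Taking point masses shows that this is equivalent to

$$\sum_i Q_x\big(h^i(x)\notin s^i\big)\ \ge\ \gamma\,\rho(h(x),h^*(x))\qquad\text{for all }x\in\mathcal X,\ h\in\mathcal H. \tag{1}$$

A stronger requirement is *ambiguity degree at most $1-\gamma$*: at every input, every wrong value of every variable is excluded with probability at least $\gamma$.

Let $n(\mathcal H,\gamma,\epsilon)$ be the least sample size at which some learner has expected hamming loss at most $\epsilon$ on all $\gamma$-admissible tasks. The learner may be randomized and improper.

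The *Natarajan dimension* is the largest number of inputs on which the traces of $\mathcal H$ contain a product of two-element subsets of $\mathcal Y$. The *DS dimension* is the largest number of inputs on which they contain a *pseudo-cube*. This is a nonempty set of traces in which, for each input, every member has a neighbor that differs from it at that input only. The Natarajan dimension is at most the DS dimension.

Besides standard properties of entropy $H$ and mutual information $I$, we use two published results.

- **Counting** [Haussler and Long, 1995]. If $N\ge\mu$, a set of words of length $N$ with at most $a$ letters per position and Natarajan dimension at most $\mu$ has size at most $\sum_{i\le\mu}\binom Ni\binom a2^i\le(eN/\mu)^\mu a^{2\mu}$.
- **Minimax** [Fan, 1953]. Let $\mathcal A$ be compact and convex, and let $\Pi$ be convex. If $F(a,\pi)$ is affine in each argument and continuous in $a$, then $\min_a\sup_\pi F=\sup_\pi\min_aF$.

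## 4 Sample Complexity of MDPL

Define

$$\Delta=\frac{\gamma d}{\log d},\qquad \Psi=\frac1\gamma\,\log(1+\Delta)\,\log\big(k(1+\Delta)\big).$$

Since $\log(k(1+\Delta))\asymp\log(k+\Delta)$, the formula in the abstract is $\Theta(\mu\Psi/(\gamma\epsilon))$. In both theorems, $c>0$ is a sufficiently small absolute constant and $\mu\ge1$ is an integer.

### 4.1 Lower Bound

**Theorem 1.** *Let $0<\gamma,\epsilon\le c$ and $d\ge1/c$. There is a finite class $\mathcal H$ of DS dimension at most $\mu$ such that*

$$n(\mathcal H,\gamma,\epsilon)\gtrsim\frac{\mu\Psi}{\gamma\epsilon}.$$

*The bound holds for a fixed input distribution known to the learner. If $k\ge\Delta$, it holds even for annotators of ambiguity degree at most $1-\gamma$.*

In our example, most inputs are labeled by a secret bit $\theta$, which the annotator reveals only rarely. On a small hidden set of inputs, the annotator often gives truthful answers that look like evidence for $1-\theta$. The two kinds of evidence balance exactly, so the learner must locate the hidden set.

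One full label from the hidden set describes that set, which keeps the DS dimension at one. The description is protected from partial labels by nested layers of hashing.

**Parameters.** Let $L$ be the largest power of two with

$$L\le\frac{d}{40(1+\Delta)\log d}=\frac1{40\,(\gamma+(\log d)/d)}.$$

For small $c$ we have $L\ge32$. Let $\mathbb F$ be the field of order $L$, and put

$$q=1+\lfloor\log_8(1+\Delta)\rfloor,\qquad b=\max\{q,\lfloor\log_2k\rfloor\},\qquad m=bqL/2,$$

$$D_j=2^jqL\log_2L,\qquad \alpha=8\gamma,\qquad \eta=2/L.$$

Then $10\alpha\le\eta\le1/16$. Also $b\asymp\log(k(1+\Delta))$ and $qL\asymp\frac{\Delta\log(2+\Delta)}{\gamma(1+\Delta)}\asymp\frac{\log(1+\Delta)}\gamma$. Hence

$$bqL\asymp\Psi. \tag{2}$$

**Layout of a label.** The *head* consists of two blocks of $\lceil d/4\rceil$ variables, each of which repeats one bit. The remaining variables, at least $d/3$ of them, form the *tail*.

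We store a binary $b\times D_j$ matrix in the tail one column at a time, and pad with zeros. If $k\ge2^q$, then $2^b\le k$, and a column is coded by one variable. Otherwise $b=q$, and a column is coded by its indicator vector in $2^q$ variables. There is enough room for every $j\le q$, because

$$2^qD_q\le8^qL\log_2d\le\frac d{5\log2}<\frac d3.$$

**The class.** Let $G=(G_1,\dots,G_q)$ be linear maps $G_j:\mathbb F_2^{b\times D_j}\to\mathbb F_2^{b\times D_{j-1}}$, to be chosen later. A hypothesis is indexed by $v_q\in\mathbb F_2^{b\times D_q}$. Put $v_{j-1}=G_jv_j$. The matrix $v_0$ has $2m\log_2L$ bits. From fixed disjoint positions of it we read a bit $\theta$ and a vector $\sigma\in\mathbb F^m$.

An input is a triple $x=(z,w,j)$, uniform on $\mathbb F^m\times\mathbb F\times\{1,\dots,q\}$. We call $j$ its *level*. Let $\xi=w-\langle z,\sigma\rangle$.

- If $\xi\notin\{0,1\}$, the label is *plain*. Its head is $(\theta,\theta)$ and its tail is zero.
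- If $\xi\in\{0,1\}$, the label is a *key*. Its head is $(\xi,1-\xi)$ and its tail stores $v_j$.

Keys occur with probability $\eta$. Call this class $\mathcal H_G$.

**The annotator.** To *reveal* a variable is to give its value as the only candidate. Variables that are not mentioned keep all $k$ candidates. The annotator takes exactly one of the following actions.

| Label | Action | Probability | Output |
|---|---|---|---|
| plain | hint | $\alpha$ | Reveal a uniformly random head block. |
| plain | check | $\alpha$ | Reveal the tail. |
| key | hint | $\alpha(1-\eta)/\eta$ | Reveal the head block that equals $1-\theta$. |
| key | leak | $\alpha$ | Reveal the head and the padding, and give one parity of each column. |
| either | blank | the rest | Reveal nothing. |

In a leak, the annotator draws one uniform $u\in\mathbb F_2^b$. For each column $a$ of $v_j$, it reports the smallest box containing the codes of all $a'$ with $\langle u,a'\rangle=\langle u,a\rangle$. The reported box is thus a function of $j$, $\xi$, $u$ and $u^\top v_j$.

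**Lemma 1.** *For every $G$, the class $\mathcal H_G$ has DS dimension at most one, and the annotator satisfies (1). If $k\ge\Delta$, its ambiguity degree is at most $1-\gamma$.*

*Proof.* Suppose there is a pseudo-cube on two inputs $x,x'$ of levels $j\le j'$. A key at $x'$ determines $v_{j'},\dots,v_0$, and hence the label at $x$. Such a trace has no neighbor at $x$, so every member of the pseudo-cube is plain at $x'$. But any label at $x$ determines $\theta$, and hence the plain label at $x'$. So no member has a neighbor at $x'$, a contradiction.

To check (1), compare the true label with another label available at the same input.

- If the heads differ, they differ in a whole block. That block is revealed with probability at least $\alpha/2$, so the left side of (1) is at least $(\alpha/2)(d/4)=\gamma d$.
- If the heads agree and the labels differ, both are keys of the same level. Each differing column adds at most $2$ to $\rho$. With probability $\alpha/2=4\gamma$, a leak separates the two columns and excludes a variable of the wrong code. In the indicator coding, this is the variable holding the wrong code's $1$.

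Finally, $k\ge\Delta$ implies $k\ge2^q$, since either $q=1$ or $\Delta\ge8^{q-1}-1\ge2^q$. Each column is then a single variable, and every wrong value of every variable is excluded with probability at least $\alpha/2$. □

The *type* of an example records the action. For a hint, it also records which block was revealed and its value, but not whether the label was plain or a key. For a leak, it also records $\xi$. Put

$$n_0=\lfloor10^{-4}\,bqL/\alpha\rfloor .$$

**Lemma 2.** *Let $(\theta,\sigma)$ be uniform. Any guess of $\theta$ from the inputs and types of $n_0$ examples is wrong with probability at least $0.497$.*

*Proof.* A hint showing $\theta$ in a given block comes from a plain label, and has probability $(1-\eta)\alpha/2$. A hint showing $1-\theta$ in that block comes from exactly one value $\xi\in\{0,1\}$. Its probability is $(\eta/2)\cdot\alpha(1-\eta)/\eta$, which is the same. Thus the law of the type does not depend on $\theta$.

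A type is non-blank with probability at most $3\alpha$. By Markov's inequality, at most $m/4$ types are non-blank, except with probability $12\alpha n_0/m\le0.0024$.

Condition on $\theta$, the levels, and such a sequence of types. Write $n=n_0$. Let $Z$ be the matrix with rows $z_1,\dots,z_n$, and collect the other coordinates in vectors $\boldsymbol w,\boldsymbol\xi\in\mathbb F^n$. Then

$$\boldsymbol w=\boldsymbol\xi+Z\sigma,$$

where $Z,\sigma,\boldsymbol\xi$ are independent and the first two are uniform.

The coordinates of $\boldsymbol\xi$ are independent. At a blank example, each value has probability at most $1/(L(1-3\alpha))$. Since $(1-3\alpha)^{-n}\le e^{6\alpha n}\le L^{m/4}$, each value of $\boldsymbol\xi$ has probability at most $L^{m/2-n}$.

Let $P_Z$ be the law of $\boldsymbol w$ given $Z$, and let $(\sigma',\boldsymbol\xi')$ be an independent copy of $(\sigma,\boldsymbol\xi)$. When $\sigma\ne\sigma'$, the vector $Z(\sigma'-\sigma)$ is uniform. Therefore

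$$E\sum_{\boldsymbol w}P_Z(\boldsymbol w)^2=\Pr\big(\boldsymbol\xi-\boldsymbol\xi'=Z(\sigma'-\sigma)\big)\le L^{-n}+L^{-m}L^{m/2-n}.$$

By Cauchy–Schwarz, $(Z,\boldsymbol w)$ is within total variation $\frac12L^{-m/4}\le2^{-21}$ of uniform.

So under either value of $\theta$, the inputs and types are within $0.003$ of the same law, namely uniform inputs with independent types. The error of any guess is at least $(1-0.006)/2$. □

**Lemma 3.** *There is a choice of $G$ such that, for uniform $v_q$, any guess of $\theta$ from $n_0$ partially labeled examples is wrong with probability at least $0.48$.*

*Proof.* Draw the maps $G_j$ independently and uniformly. Let $p=\lfloor b/4\rfloor$. For each level $j$, draw in advance the vectors $u$ for its first $p$ leaks, and make them the rows of a matrix $U_j$. Give the guesser

$$\Xi=(G_j,\ U_j,\ U_jv_j)_{j=1}^q .$$

We first show that $\Xi$ usually says nothing about $v_0$. The space $\{v:U_jv=0\}$ has dimension at least $\frac34bD_j=\frac32bD_{j-1}$. By a union bound over nonzero linear functionals, $G_j$ fails to map it onto $\mathbb F_2^{b\times D_{j-1}}$ with probability at most $2^{-bD_{j-1}/2}$. As $D_0\ge160$, all $q$ restrictions are onto with probability at least $0.999$.

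Fix such $G_j$ and $U_j$. If $v_j$ is uniform, then $v_{j-1}=G_jv_j$ remains uniform given $U_jv_j$. By downward induction, $v_0$ is uniform given $\Xi$. The inputs and types depend on $(G,U,v_q)$ only through $(\theta,\sigma)$. So Lemma 2 applies conditionally on $\Xi$.

Next, the inputs, the types and $\Xi$ determine the whole sample, unless some level has more than $p$ leaks. The number of leaks at a level is binomial with mean $n_0\alpha\eta/q\le2\cdot10^{-4}b$. Since $q\le b<4(p+1)$, the exception has probability at most

$$q\Big(\frac{2e\cdot10^{-4}b}{p+1}\Big)^{p+1}\le4(p+1)(8e\cdot10^{-4})^{p+1}<0.009 .$$

The optimal error, averaged over $G$, is thus at least $0.999\cdot0.497-0.009>0.48$. Some $G$ attains this average. □

*Proof of Theorem 1.* Fix $G$ from Lemma 3. Take $\mu$ disjoint copies of the input space, and let $\mathcal H$ choose a member of $\mathcal H_G$ freely on each copy. Give each copy mass $10\epsilon/\mu$. Put the remaining mass on one extra input, whose label is fixed and always revealed.

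A projection of a pseudo-cube is a pseudo-cube. By Lemma 1, a pseudo-cube uses at most one input from each copy, and it cannot use the extra input. Hence $\mathcal H$ has DS dimension at most $\mu$.

Draw the $\mu$ targets independently and uniformly. Suppose a learner returns $\hat h$ from $n\le\mu n_0/(100\epsilon)$ examples, and consider one copy. With probability at least $0.9$, independently of the targets, it receives at most $n_0$ examples. The other examples are independent of its target.

Guess its bit $\theta$ by $\hat h^i(x)$, where $x$ is a fresh uniform input in the copy and $i$ is a uniform head variable. By Lemma 3, this guess is wrong with probability at least $0.9\cdot0.48$. The true value of that variable is $\theta$, except with probability $\eta\le1/16$. The head contains at least half of the variables. Summing over the copies gives

$$E\,\mathcal L^H(\hat h)\ge10\epsilon\cdot\tfrac12\big(0.9\cdot0.48-\tfrac1{16}\big)>\epsilon .$$

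By (2), $n_0\asymp\Psi/\gamma$, which gives the bound. Lemma 1 gives the claims about the annotator. □

### 4.2 Upper Bound

**Theorem 2.** *Let $0<\gamma\le1$, $0<\epsilon\le c$ and $d\ge\max\{1/\epsilon,\log^2(1/\gamma)\}$. Every class $\mathcal H$ of Natarajan dimension at most $\mu$ satisfies*

$$n(\mathcal H,\gamma,\epsilon)\lesssim\frac{\mu\Psi}{\gamma\epsilon}.$$

*The same sample size suffices for expected global loss $\epsilon$.*

We bound the Bayes risk under an arbitrary prior, using three batches of annotations. The first leaves little entropy in the labels, once a few of them are masked. The second provides an approximation to the labels with still less entropy. The third is used to learn that approximation.

We begin with the step that uses the product form of the candidate sets. A random pair $(Y,S)$ is *separating on $\mathcal A\subseteq\mathcal Y$* if $Y\in\mathcal A\cap S$ always, and

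$$\sum_i\Pr(a^i\notin s^i\mid Y=y)\ge\gamma\rho(a,y)$$

for all $a\in\mathcal A$ and all values $y$ of $Y$. Terms with $a^i=y^i$ vanish. Hence $\Pr(a\notin S\mid Y=y)\ge\gamma$ for every $a\in\mathcal A\setminus\{y\}$.

**Lemma 4.** *For a separating pair and $0<\lambda\le1$,*

$$H(Y)\le\lambda d+\frac{\log(k/\lambda)}\gamma\,I(Y;S).$$

*Proof.* We prove this with $d$ replaced by the number of non-constant coordinates, by induction on that number. The case of constant $Y$ is trivial.

Let $\bar Y$ be a copy of $Y$ independent of $(Y,S)$, and put $g_i=\Pr(\bar Y^i\ne Y^i)$. Separation gives $\sum_i\Pr(\bar Y^i\notin s^i)\ge\gamma\sum_ig_i$. Constant coordinates contribute nothing to either side. So some non-constant coordinate $i$ has $\Pr(\bar Y^i\notin s^i)\ge\gamma g_i$. Since $Y^i\in s^i$ always, data processing gives

$$I(Y^i;S)\ge-\log\Pr(\bar Y^i\in s^i)\ge\gamma g_i .$$

The variable $Y^i$ differs from its mode with probability at most $g_i$. Apply Gibbs' inequality with weight $1/(1+\lambda)$ on the mode and weight $\lambda/(k(1+\lambda))$ on each other value. This yields

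$$H(Y^i)\le\lambda+g_i\log(k/\lambda)\le\lambda+\frac{\log(k/\lambda)}\gamma I(Y^i;S).$$

Conditioning on $Y^i$ preserves separation. The induction hypothesis and the chain rules for $H$ and $I$ finish the proof. □

**The Bayesian setting.** We will obtain expected global loss at most $C_0\epsilon$, for an absolute constant $C_0\ge1$, whenever

$$d\ge16,\qquad d^{-2}\le\epsilon\le1,\qquad d\ge\log^2(1/\gamma).$$

Applying this with $\epsilon/C_0$ proves Theorem 2 for $c\le\min\{1/16,1/C_0\}$. Put

$$M=\mu\Psi,\qquad N=\lceil M/(\gamma\epsilon)\rceil,\qquad \ell_0=2\log(eN/\mu).$$

The inequalities $\log(1+\gamma a)\ge\gamma\log(1+a)$ and $\log(1+\Delta)\ge\Delta/(1+\Delta)$ give

$$\Psi\ge\log2\cdot\log\Big(1+\frac d{\log d}\Big),\qquad \Psi\ge\frac{d\log k}{(1+\Delta)\log d}\ge\frac{\log k}2\min\Big\{\frac1\gamma,\sqrt d\Big\}. \tag{3}$$

It follows that $N\ge\mu$ and $\ell_0\lesssim\Psi$.

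Draw a task $\omega$ from a finitely supported prior on admissible tasks, and then draw $N$ examples $(x_t,Y_t,S_t)$. We condition on $x_1,\dots,x_N$ until the last paragraph of the proof. Let $e_t$ be the least error probability of a guess of $Y_t$ from $(S_u)_{u\ne t}$. Our goal is

$$\sum_te_t\lesssim M/\gamma. \tag{4}$$

Give each example an independent uniform batch number $\beta_t\in\{1,2,3\}$. Let $O^{(j)}_t=S_t$ if $\beta_t=j$, and $O^{(j)}_t=\bot$ otherwise. We will use two observations.

**(a)** Suppose an event is independent of $S_t$ given $\omega$. Conditionally on that event, $(Y_t,S_t)$ is separating on $\{h(x_t):h\in\mathcal H\}$. Indeed, the law of $S_t$ given $Y_t$ is then a mixture of laws satisfying (1).

**(b)** Fix lists of at most $e^\ell$ labels at each index, where $\ell\ge\ell_0$. On any set of indices, at most $e^{3\mu\ell}$ traces of $\mathcal H$ stay within the lists. This follows from the counting bound.

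A *masked labeling* is a random vector $T$ with $T_t\in\{Y_t,\star\}$ for every $t$. A *scan* of $T$, with side information $W$ and threshold $\ell$, visits in increasing order a set of indices determined by $W$. It makes a record $O_t$ at each visit. The *past* at $t$ consists of $W$ and the earlier records, and the *list* at $t$ is

$$\Lambda_t=\{y\in\mathcal Y:\Pr(T_t=y\mid\text{past})\ge e^{-\ell}\}.$$

Thus $|\Lambda_t|\le e^\ell$. A *miss* occurs when $T_t\notin\Lambda_t\cup\{\star\}$.

We call the scan *fresh* if two things hold conditionally on the past and on a miss at $t$. First, $(Y_t,S_t)$ is separating. Second, $O_t$ equals $S_t$ or $\bot$ according to an independent coin, which selects $S_t$ with probability at least $1/3$.

**Lemma 5.** *If $0<\lambda\le1$ and $\ell\ge\max\{4\lambda d,\ell_0\}$, then the expected number of misses in a fresh scan is at most*

$$\mu+\frac{12\log(k/\lambda)}{\gamma\ell}\,H(T\mid W).$$

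*Proof.* Condition on the past at $t$, and let $\pi$ be the probability of a miss. Suppose $\pi\ge e^{-\ell/2}$. Given a miss, every value of $Y_t$ has probability at most $e^{-\ell/2}$, so $Y_t$ has entropy at least $\ell/2$. The miss is determined by $T_t$. Hence Lemma 4 gives

$$I(T_t;O_t)\ge\pi\,I(Y_t;O_t\mid\text{miss})\ge\frac\pi3\cdot\frac{\gamma\ell}{4\log(k/\lambda)}.$$

In all cases, therefore, $\pi\le e^{-\ell/2}+\frac{12\log(k/\lambda)}{\gamma\ell}I(T_t;O_t)$. Average over the past and sum over $t$. We have $Ne^{-\ell/2}\le\mu$, and the chain rule bounds the sum of the information terms by $H(T\mid W)$. □

**Lemma 6.** *There is a masked labeling $T$, determined by $(\omega,O^{(1)})$, that has $O(M)$ stars in expectation and satisfies $H(T\mid O^{(1)})\lesssim M\log d$.*

*Proof.* We grow a random set $J$ of masked indices, starting from $J=\emptyset$. The construction looks at the true labels. This is allowed because the predictor will use only conditional laws of the resulting random variables.

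At the start of a round, let $T$ be $Y$ masked on $J$, and put

$$W=\big(J,(O^{(1)}_t)_{t\in J}\big),\qquad R=H(T\mid W),\qquad \lambda=\frac1{1+\Delta},\qquad \ell=\frac R{6\mu}.$$

Stop if $\ell<\max\{4\lambda d,\ell_0\}$, or if $\lfloor\log_2(1+\Delta)\rfloor$ rounds have been completed. Otherwise scan all indices, recording $O^{(1)}_t$ at a miss and a dummy symbol elsewhere. Then add the missed indices to $J$. Primes will denote values after the round.

An index is missed at most once, and its annotation is not read before then. So the event that the past has a given value and $t$ is missed is determined by $\omega$ and $(O^{(1)}_u)_{u\ne t}$. By (a), the scan is fresh. By Lemma 5, a round adds $O(\mu\log(k(1+\Delta))/\gamma)$ indices in expectation. Hence $E|J|\lesssim M$ at the end.

The pair $(W',J)$ determines $W$ and all the records, and therefore all the lists. Outside $J'$, the labels lie in these lists. Since $J\subseteq J'$, observation (b) gives

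$$R'\le H(J\mid W')+H(T'\mid W',J)\le E|J'|+3\mu\ell=E|J'|+R/2 .$$

Initially $R\le\mu\ell_0+2\mu d\log k$, by the counting bound. So under either stopping rule, the final value satisfies

$$R\lesssim\mu\ell_0+\frac{\mu d\log k}{1+\Delta}+E|J|\lesssim M\log d,$$

where the last step uses (3).

Finally, $H(T\mid O^{(1)})\le H(J)+R$. If $\Delta<1$, then $J$ is empty. Otherwise $1/(\gamma\epsilon)\le d^3$. Gibbs' inequality with weights $(\gamma\epsilon)^{|J|}(1+\gamma\epsilon)^{-N}$ then gives

$$H(J)\le\gamma\epsilon N+E|J|\log\frac1{\gamma\epsilon}\lesssim M\log d.\qquad\square$$

Fix this $T$. From now on, let $W=(O^{(1)},O^{(2)})$ and $V=\{t:\beta_t=3\}$. Note that $W$ determines $V$.

**Lemma 7.** *There are a number $r\lesssim M+\mu\log d\,\log(dk)/\gamma$ and a random trace $B$ of $\mathcal H$ on $V$ such that*

$$H(B\mid W)\lesssim M,\qquad E\,|\{t\in V:B_t\ne T_t\}|\le7r .$$

*Proof.* Scan the indices with $\beta_t\ne1$, using side information $O^{(1)}$ and always recording $O^{(2)}_t$. The miss at $t$ is determined by $\omega$ and the past. Given these, $\beta_t$ is uniform on $\{2,3\}$, and $S_t$ is independent of it with law $Q_{x_t}$. So the scan is fresh.

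Take $\lambda=1/d$ and $\ell=\max\{4,\ell_0,\Psi\}\asymp\Psi$. Let $\nu$ count the indices of $V$ that are starred or missed. Lemmas 5 and 6 give $E\nu\le r$ for some $r\ge1$ of the stated size.

Fix $W$, which fixes the lists. For $s\ge1$, consider the traces on $V$ that leave the lists at no more than $s$ indices. Choose a maximal subfamily $\mathcal P_s$ whose members differ pairwise at $3s$ or more indices. We claim that

$$|\mathcal P_s|\le4e^{6\mu\ell}. \tag{5}$$

Write $P=|\mathcal P_s|$ and assume $P>1$. Keep each index independently with probability $p$, where $(1-p)^s=P^{-1/2}$. In expectation, at least $\sqrt P$ members stay within the lists on the kept indices. At most $\frac12P^2P^{-3/2}$ pairs agree on those indices, again in expectation. So some set of indices carries at least $\sqrt P/2$ distinct traces within the lists. Now (b) gives (5).

Put $j=1+\lfloor\nu/r\rfloor$. Then $Ej\le2$, and Gibbs' inequality with weights $2^{-j}$ gives $H(j)\le2\log2$. The true trace leaves the lists at no more than $\nu\le jr$ indices. By maximality, some $B\in\mathcal P_{jr}$ differs from it at fewer than $3jr$ indices. By (5), $H(B\mid W)\le H(j)+\log4+6\mu\ell\lesssim M$. Moreover, $B$ and $T$ differ on $V$ at no more than $3jr+\nu$ indices, and this bound has mean at most $7r$. □

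The last lemma turns the approximation into a prediction. If the approximation is rarely wrong, then a box that excludes it carries much information. This effect accounts for the factor $\log d$ in $\Delta$.

**Lemma 8.** *Let $(Y,S)$ be separating on $\mathcal A$. Let $B\in\mathcal A$ and $T\in\{Y,\star\}$ be random variables on the same space, and put $\zeta=\Pr(B\ne T)$. If $\bar B$ is an independent copy of $B$, then for every $A\ge2$,*

$$\Pr(\bar B\ne Y)\le A\zeta+\frac2\gamma\left(I(B;S)+\min\Big\{\zeta,\ \frac{I(T;S\mid B)}{\log A}\Big\}\right).$$

*Proof.* Call a value $a$ of $B$ *reliable* if $\Pr(T\ne a\mid B=a)\le1/A$. Then $\bar B$ is unreliable with probability at most $A\zeta$. Put

$$u=\Pr(B\text{ reliable},\,B\notin S),\qquad\bar u=\Pr(\bar B\text{ reliable},\,\bar B\notin S).$$

Separation gives $\Pr(\bar B\ne Y)\le A\zeta+\bar u/\gamma$.

Use the variational inequality $I(B;S)\ge Ef(B,S)-\log Ee^{f(\bar B,S)}$, with $f$ equal to minus the indicator of the event defining $u$. It gives

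$$I(B;S)\ge-u-\log\big(1-(1-e^{-1})\bar u\big)\ge\bar u/2-u .$$

It remains to bound $u$. If $B\notin S$, then $B\ne Y$ and so $B\ne T$. Hence $u\le\zeta$. Now suppose $B=a$ is reliable and $a\notin S$. The law of $T$ given $(B,S)$ is then supported on $\{T\ne a\}$, which has probability at most $1/A$ given $B$ alone. The relative entropy between these two laws is at least $\log A$. Averaging gives $I(T;S\mid B)\ge u\log A$. □

*Proof of Theorem 2.* Visit $V$ in increasing order. Predict $Y_t$ by an independent draw from the law of $B_t$ given $W$ and the earlier boxes in $V$. Conditionally on $\beta_t=3$, this prediction does not use $S_t$. So the expected number of errors is at least $\frac13\sum_te_t$.

By (a), Lemma 8 applies at each step, conditionally on $W$ and the earlier boxes. By the chain rule, the terms $I(B_t;S_t)$ sum to at most $H(B\mid W)\lesssim M$. The terms $I(T_t;S_t\mid B_t)$ sum to at most $H(T,B\mid W)\lesssim M\log d$. Therefore

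$$\sum_te_t\lesssim Ar+\frac1\gamma\left(M+\min\Big\{r,\ \frac{M\log d}{\log A}\Big\}\right).$$

If $\gamma\ge d^{-1/2}$, then $\log(1+\Delta)\gtrsim\log d$, and so $r\lesssim M$. Taking $A=2$ gives (4).

If $\gamma<d^{-1/2}$, take $A=d^{1/4}$. The minimum is then at most $4M$. By (3), $\Psi\gtrsim\sqrt d\log k$, so

$$Ar\lesssim d^{1/4}M+\frac\mu\gamma\,d^{1/4}\log^2d\,\log k\lesssim\frac M\gamma .$$

This gives (4) again.

Now average over the inputs. By symmetry, each $Ee_t$ equals the Bayes global risk with $N-1$ training examples. That risk is therefore $O(M/(\gamma N))=O(\epsilon)$ for every finitely supported prior. A randomized learner is described by a law on $\mathcal Y$ for each sample and test input, so learners form a compact product of simplices. The risk on a task is affine in the learner, and it is continuous by dominated convergence. The minimax theorem gives one learner with risk $O(\epsilon)$ on all admissible tasks. □

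### 4.3 Further Discussion

#### Role of the Condition

Theorem 2 needs the condition of Wang *et al.* [2020a] to hold for every input distribution. If it is assumed only for the actual one, the full factor $\log K$ is necessary.

To see this, let $D=\lfloor d/2\rfloor\lfloor\log_2k\rfloor$, and let $x$ be uniform on $\mathbb F_2^D$. Let $h_\sigma(x)$ repeat $\langle x,\sigma\rangle$ on $\lceil d/2\rceil$ variables and store $\sigma$ in the others. One full label identifies $\sigma$, so the DS dimension is one. Reveal the repeated bit with probability $4\gamma$, and never reveal the rest. Every wrong hypothesis then has $\mathcal L^P\ge\gamma$.

Among $D/(80\gamma)$ examples, at most $D/2$ parities are revealed, with probability at least $0.9$. For uniform $\sigma$, a fresh parity is then unbiased, except with probability $2^{-D/2}$. Taking $\mu$ copies as in Theorem 1 gives the lower bound $\Omega(\mu\log K/(\gamma\epsilon))$ in the parameter range of that theorem.

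#### Relation to Missing Labels

For $k=2$, each label is either revealed or missing. Ambiguity degree at most $1-\gamma$ means that each label is revealed with probability at least $\gamma$ at every input. For small $\gamma$, choose $d\asymp\gamma^{-1}\log(1/\gamma)$ so that $1\le\Delta\le2$. Theorem 1 then requires $\Omega(\mu/(\gamma^2\epsilon))$ examples, whereas $O(\mu/\epsilon)$ full labels suffice [Pabbaraju, 2026]. This is the example announced in Section 1. It uses reveal probabilities that depend on the target and are unknown to the learner.

#### Scope

The theorems concern the worst case over classes of a given dimension. A particular class, such as a one-versus-all linear class, may be easier. The learner in Theorem 2 comes from a minimax argument, and we make no claim about its running time. We have not determined the exact order when $d<\max\{1/\epsilon,\log^2(1/\gamma)\}$ or when $\gamma$ is close to one.

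## 5 Conclusion

We determined the worst-case sample complexity of realizable MDPL up to constant factors, under the distribution-free form of the condition of Wang *et al.* [2020a], for small $\gamma,\epsilon$ and $d\ge\max\{1/\epsilon,\log^2(1/\gamma)\}$. The answer is the same whether classes are measured by Natarajan dimension or by DS dimension. It grows almost linearly in $d$ until $d/\log d$ reaches $1/\gamma$. Beyond that point, it grows only polylogarithmically in $d$ and carries a factor $1/\gamma^2$.

## References

[Bennett *et al.*, 1988] C. H. Bennett, G. Brassard, and J.-M. Robert. Privacy amplification by public discussion. *SIAM J. Comput.*, 17(2), 1988.

[Brukhim *et al.*, 2022] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[Cabannes *et al.*, 2020] V. Cabannes, A. Rudi, and F. Bach. Structured prediction with partial labelling through the infimum loss. In *ICML*, 2020.

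[Chung *et al.*, 1986] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43(1), 1986.

[Cour *et al.*, 2011] T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. *JMLR*, 12, 2011.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[Daniely *et al.*, 2015] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 16, 2015.

[Dudley, 1978] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6(6), 1978.

[Fan, 1953] K. Fan. Minimax theorems. *PNAS*, 39(1), 1953.

[Hanneke *et al.*, 2026] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[Haussler and Long, 1995] D. Haussler and P. M. Long. A generalization of Sauer's lemma. *J. Combin. Theory Ser. A*, 71(2), 1995.

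[Haussler *et al.*, 1994] D. Haussler, M. Kearns, and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994.

[Impagliazzo *et al.*, 1989] R. Impagliazzo, L. A. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *STOC*, 1989.

[Kearns and Li, 1993] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM J. Comput.*, 22(4), 1993.

[Liu and Dietterich, 2014] L.-P. Liu and T. G. Dietterich. Learnability of the superset label learning problem. In *ICML*, 2014.

[Pabbaraju, 2026] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[Wang *et al.*, 2020a] H. Wang, W. Liu, Y. Zhao, T. Hu, K. Chen, and G. Chen. Learning from multi-dimensional partial labels. In *IJCAI*, 2020.

[Wang *et al.*, 2020b] K. Wang, Q. Ning, and D. Roth. Learnability with indirect supervision signals. In *NeurIPS*, 2020.

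[Wang *et al.*, 2023] K. Wang, E. Tsamoura, and D. Roth. On learning latent models with multi-instance weak supervision. In *NeurIPS*, 2023.
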